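# NEAR-PERFECT CALIBRATION WITH FUNCTIONAL DATA: CONFIDENCE BOUNDS AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A scalar $Y$ is to be recovered from a curve $X=r(Y)+e$, where the smooth function $r$ and the covariance of the Gaussian noise $e$ are both unknown. Density-based calibration assumes that the conditional laws of $X$ are equivalent, which rules out exact recovery. We study the singular case. We construct a confidence set for $Y$ that is valid in finite samples for every covariance operator, together with an adaptive estimator. In contrast with classification, mutual singularity does not imply perfect recovery. The threshold is a logarithmic growth of the regularized Mahalanobis distance. Under polynomial growth, we determine the minimax rate up to logarithmic factors, outside one explicit range of the parameters. The rate has several phase transitions, and the squared error can be of much smaller order than $1/n$.

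*Key words and phrases:* Calibration, Confidence set, Functional data, Minimax rate, Singular Gaussian measures.

## 1. Introduction

A spectrometer is calibrated so that a concentration $Y$, which is expensive to measure, can be read from a spectrum $X$, which is cheap. The analyst has $n$ specimens with known concentrations and receives a new spectrum $x_0$. The questions are how accurately its concentration $y_0$ can be determined, and what error bound can be reported.

Hernández, Biscay, Villa-Vialaneix and Talavera (2015) approached this problem through the physical model $X=r(Y)+e$, with an unknown nonlinear response $r$ and a Gaussian process $e$ of unknown covariance $\Gamma$. They proved that their density-based estimator converges to $E(Y|X)$, and left confidence bounds as an open problem. Their method requires $r(y)$ to belong to the Cameron–Martin space of the noise, so that the laws $P(\cdot|y)$ are equivalent. In that case the prediction error stays bounded away from zero, however large the training sample is.

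Two Gaussian laws that are not equivalent are singular. This happens, for instance, when a sharp spectral feature is observed on a smooth random baseline. No likelihood ratio is then available, but exact recovery of $y_0$ may become possible. In fact, the simulation model on which Hernández et al. report their smallest errors is singular (see Section 4).

For a binary label, singularity explains the near-perfect classification discovered by Delaigle and Hall (2012); see Berrendero et al. (2018) and Wakayama and Imaizumi (2024). For a continuous label and linear $r$, the problem is one of noiseless linear regression, where fast rates are known (Berthier et al., 2020; Cui et al., 2021). Neither theory covers an unknown nonlinear response. General nonparametric functional regression does allow nonlinearity, but its rates are typically slower than every power of $n$ (Mas, 2012). The optimality theory of functional sliced inverse regression concerns a finite-dimensional reduction space (Chen et al., 2023). Confidence and prediction regions for calibration are available for scalar responses (Knafl et al., 1984) and for parametric multivariate models (Oman, 1988; Mathew and Zha, 1996; Devijver and Perthame, 2018).

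This paper develops the singular case of the nonparametric functional model. Section 2 presents the method, gives finite-sample confidence bounds with no assumption on $\Gamma$, and locates the threshold for perfect calibration. Section 3 contains the main result, which gives the minimax rates. To our knowledge, these are the first such results for singular nonlinear calibration. Section 4 gives examples, Section 5 concludes, and the proofs are in the Appendix.

## 2. Functional Minimum-Discrepancy Calibration

**Presentation of the method**

Let $\mathcal X=L_2([0,1])$ and suppose that

$$x_i=r(y_i)+e_i,\qquad i=0,1,\dots,n. \tag{2.1}$$

The design points $y_1,\dots,y_n\in[0,1]$ are observed, and $y_0\in[0,1]$ is unknown. The $e_i$ are i.i.d. $\mathcal N(0,\Gamma)$ and independent of the $y_i$. The operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and may have a kernel. For $\lambda>0$, put $\Gamma_\lambda=\Gamma+\lambda I$, $\|x\|_\lambda^2=\langle x,\Gamma_\lambda^{-1}x\rangle$, and

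$$D_\lambda(y,y')=\|r(y)-r(y')\|_\lambda^2,\qquad N(\lambda)=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}.$$

Thus $D_\lambda$ is a regularized squared Mahalanobis distance and $N(\lambda)$ is an effective dimension. By the Cameron–Martin theorem, $P(\cdot|y)$ and $P(\cdot|y')$ are singular exactly when $D_\lambda(y,y')\to\infty$ as $\lambda\to0$.

Fix an integer $k\ge1$ and a level $\eta\in(0,1)$. Let $m$ be the largest integer such that, when $[0,1]$ is partitioned into $2(k+2)m$ equal intervals, each contains at least three design points. From every second interval, take the three points of smallest index and assign one to each of three *groups*. Each *cell* $[(l-1)/m,l/m]$ then has $k+2$ points of each group. The method has three steps.

1. *Noise.* For cell $l$ and group $g$, choose a unit vector $(c_i)$ such that $\sum_ic_iP(y_i)=0$ for all polynomials $P$ of degree at most $k$, where the sum runs over the corresponding $k+2$ points. Set $Z_l^g=\sum_ic_ix_i$ and
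$$\hat\Gamma_\lambda=\frac1m\sum_{l=1}^mZ_l^1\otimes Z_l^1+\lambda I,\qquad \hat\sigma^2(u)=\frac1m\sum_{l=1}^m\langle u,Z_l^3\rangle^2 .$$

2. *Directions.* For every interval $J$ that is a union of cells, let $\hat r_J$ be the least squares polynomial of degree $k$ fitted to group 2 on $J$. Let $\mathcal U$ be the union, over all $J,J'$ and all $\lambda\in\Lambda=\{2^j:j\in\mathbb Z,\ |j|\le m\}$, of the subspaces
$$\hat\Gamma_\lambda^{-1}\,\mathrm{span}\{\hat r_J(t),\hat r_{J'}(t):t\in\mathbb R\}.$$
There are at most $3m^5$ subspaces, each of dimension at most $2k+2$.

3. *Discrepancy.* On each cell, let $\tilde r(y)=\sum_iw_i(y)x_i$ be the least squares polynomial of degree $k$ fitted to group 3. Put
$$W=1+\sup_y\sum_i|w_i(y)|,\qquad z=\sqrt{2k+2}+\sqrt{2\log\{6(k+5)m^6/\eta\}},$$
$$T(y)=\sup_{u\in\mathcal U,\ \|u\|\le1}\big\{\langle u,x_0-\tilde r(y)\rangle-2Wz\,\hat\sigma(u)\big\}.$$
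At a common endpoint of two cells, take the smaller of the two values. The estimator $\hat y$ is the smallest minimizer of $T$.

The $Z_l^g$ are pseudo-residuals in the sense of Gasser et al. (1986), and $\mathcal U$ contains ridge versions of Fisher's discriminant. Minimizing a discrepancy over a family of pairwise tests goes back at least to Yatracos (1985).

**Confidence bounds**

For $\beta>1$ and $q=\lceil\beta\rceil-1$, write
$$[r]_\beta=\sup_{y\ne y'}\frac{\|r^{(q)}(y)-r^{(q)}(y')\|}{|y-y'|^{\beta-q}}.$$
The first result needs only the following assumption.

(A1) $[r]_\beta\le L$ for some $1<\beta\le k+1$ and $L\ge0$.

This is smoothness in the ordinary $L_2$ norm, as in Hernández et al. (2015). Define

$$\hat C=\{y\in[0,1]:T(y)\le\tau\},\qquad \tau=W\big(1+2z\sqrt{k+2}\big)Lm^{-\beta}.$$

If $m$ does not exist or $z>\sqrt m/2$, set $\hat y=0$ and $\hat C=[0,1]$. The set $\hat C$ uses $(\beta,L)$, but $\hat y$ does not. Let $\ell=\log(3m/\eta)$.

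**Theorem 1.** *There is a constant $K$, depending only on $k$, with the following property. Assume (A1). For every $\Gamma$, every $y_0$ and every design, with conditional probability at least $1-\eta$ given the design:*

*i) $\hat C$ contains $y_0$ and $\hat y$;*

*ii) $\hat C$ contains no point $y$ for which some $\lambda\in\Lambda$ and $h\in[1/m,1]$ satisfy*

$$\lambda\ge L^2m^{-2\beta},\qquad N(\lambda)+\ell\le m/K, \tag{2.2}$$

$$D_\lambda(y,y_0)\ge K\max\left\{\ell,\ \frac{L^2h^{2\beta}\omega^2}{\lambda},\ \omega\sqrt{\frac{\ell N(\lambda)}{mh}}\right\},\qquad \omega=\min\left\{1,\frac{|y-y_0|}h\right\}. \tag{2.3}$$

Condition (2.2) says that $\Gamma_\lambda$ can be learned. The three terms in (2.3) come from the noise in the tested spectra, the bias of an estimated direction, and the noise accumulated in that direction. The last effect is familiar in high-dimensional classification (Fan and Fan, 2008). It involves only $\sqrt{N(\lambda)}$, so a direction can be useful even when its estimate is mostly noise.

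**The threshold for perfect calibration**

From now on, take $\eta=n^{-2k-2}$ and assume:

(A2) $y_1,\dots,y_n$ are i.i.d. copies of $Y$, whose density $f_Y$ is bounded away from zero on $[0,1]$.

Call the model *perfect* if $Y$ is almost surely a function of $X$.

**Theorem 2.** *i) Assume (A1), (A2), and that for every $\epsilon\in(0,1)$,*

$$\inf_{|y-y'|\ge\epsilon}\frac{D_\lambda(y,y')}{\log(1/\lambda)}\longrightarrow\infty\qquad(\lambda\to0). \tag{2.4}$$

*Then $\sup_{y_0}E(\hat y-y_0)^2\to0$, and the model is perfect.*

*ii) For every $\beta>1$, there is a model with $[r]_\beta<\infty$ and uniform $Y$ that is not perfect, although the quantity in (2.4) tends to a positive constant independent of $\epsilon$. In particular, its laws $P(\cdot|y)$ are pairwise singular.*

The example in ii) is a subcritical Gaussian multiplicative chaos (Kahane, 1985), viewed as a random shift as in Shamov (2016).

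## 3. Minimax rates

Let $\alpha>1$ and $0<\nu<1$. We use one of two conditions on the noise, and one condition on the degree of singularity.

(A3) $\lambda_j\le Lj^{-\alpha}$ for all $j$;

(A3′) $\lambda_j\le Le^{-j/L}$ for all $j$;

(A4) $D_\lambda(y,y')\ge L^{-1}\lambda^{-\nu}(y-y')^2$ for all $y,y'$ and $0<\lambda\le1$.

No eigenvalue gaps are required, and the eigenfunctions are unknown. Let $\mathcal F$ be the class of models satisfying (A1), (A2) with $f_Y\ge1/L$, (A4), and the chosen noise condition. The constant $L$ is fixed and sufficiently large in terms of $\alpha,\beta,\nu$. With $y_0$ drawn from $f_Y$, define

$$R_n=\inf_{\tilde y}\sup_{\mathcal F}E(\tilde y-y_0)^2,$$

where the infimum is over all estimators based on $x_0$ and the training sample. By Theorem 2, $E(Y|X)=Y$ on $\mathcal F$. Hence $R_n$ is also the minimax risk for the regression function.

Under (A3), put

$$a=\alpha\nu,\qquad d=\frac{\alpha\{3-(2\beta+1)\nu\}_+}{2(\beta-1)},$$

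$$\rho=\max\left\{\frac{2\beta a}{2\beta+\alpha},\quad a-\frac{\alpha}{4\beta+1},\quad \frac a{1+d},\quad a-d\right\}. \tag{3.1}$$

We distinguish two cases.

- *Case I:* (A3) holds, and either $\alpha\le2\beta$ or the first term attains the maximum in (3.1). Set $\rho^*=\rho$.
- *Case II:* (A3) holds with $\alpha\ge2\beta(1+d)$, or (A3′) holds. Set $\rho^*=2\beta\nu$.

The following statements hold for all large $n$, with constants depending only on $k,\alpha,\beta,\nu,L$.

**Proposition 1.** *In Cases I and II, for every model in $\mathcal F$ and every $y_0$, with probability at least $1-2n^{-2k-2}$, the set $\hat C$ contains $y_0$ and $\hat y$, and*
$$\mathrm{diam}(\hat C)^2\le Cn^{-\rho^*}(\log n)^{1+\rho^*}.$$

**Proposition 2.** *Let $t=\min(\rho,2\beta\nu)$ under (A3), and $t=2\beta\nu$ under (A3′). For every estimator $\tilde y$, there is a model in $\mathcal F$ with uniform $f_Y$ such that, for $y_0$ drawn from $f_Y$,*
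$$\Pr\big\{(\tilde y-y_0)^2\ge n^{-t}(\log n)^{-C}\big\}\ge1/5.$$

Since $t\le\rho^*<2\beta\le2k+2$ and the loss of $\hat y$ is at most one, these propositions give the main result.

**Theorem 3.** *In Cases I and II,*

$$n^{-\rho^*}(\log n)^{-C}\le R_n\le\sup_{\mathcal F}\sup_{y_0}E(\hat y-y_0)^2\le Cn^{-\rho^*}(\log n)^{1+\rho^*}.$$

*In particular, under (A3) with $\nu\ge3/(2\beta+1)$, the minimax exponent is $\nu\min(\alpha,2\beta)$ for every $\alpha>1$.*

Three remarks are in order. First, $\hat y$ attains these rates without knowing $\alpha,\beta,\nu$ or $L$. The set $\hat C$ adapts to $\alpha$ and $\nu$. Applying Proposition 2 to a point of a competing confidence set shows that the diameter of $\hat C$ is also optimal up to logarithms.

Second, for linear $r$ under (A3), the exponent is $a$, as expected from the noiseless linear theory cited above. The upper bound follows from Theorem 1 with Hölder constant zero, $h=1$ and $\lambda\asymp m^{-\alpha}$. The lower bound is noted in the proof of Proposition 2. Since $\rho=a$ exactly when $d=0$, it follows that for $\alpha\le2\beta$ an unknown nonlinearity leaves the exponent unchanged *if and only if* $\nu\ge3/(2\beta+1)$.

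Third, the four terms of (3.1) correspond to different ways of using the data. In the first two, the best directions estimate chords of the curve $r$. In the last two, they estimate tangents. In the second and fourth, the optimal effective dimension is of order $n$.

## 4. Examples

Suppose that $\lambda_j\asymp j^{-\alpha}$ and that the coordinates of $r$ in the eigenbasis satisfy
$$|r_j(y)-r_j(y')|\ge cj^{-s-1/2}|y-y'|,\qquad 0<2s<\alpha.$$
Summing over $j\le\lambda^{-1/\alpha}$ gives (A4) with $\nu=1-2s/\alpha$. Each coordinate may have its own nonlinearity.

A simple instance is $r(y)=g(y)v$, where $g$ is nonlinear, $g'\ge c$ and $|v_j|\asymp j^{-s-1/2}$. Every predictor that is affine in $x_0$ has a conditional mean that is affine in $g(y_0)$. Principal component regression and partial least squares are therefore inconsistent for this model.

For $\beta=2$ and $\alpha=4$, the eigenvalue decay of integrated Brownian motion, Theorem 3 gives the following exponents.

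| $\nu$ | $(0,2/9]$ | $[2/9,5/9]$ | $[5/9,3/5]$ | $[3/5,1)$ |
|---|---|---|---|---|
| $\rho^*$ | $2\nu$ | $4\nu-4/9$ | $14\nu-6$ | $4\nu$ |

Table 4.1: Minimax exponents for $\beta=2$ and $\alpha=4$

Here the risk is $o(1/n)$ as soon as $\nu>13/36$. The third term of (3.1) is needed for other parameters, for example $\beta=2$, $\alpha=1.1$ and $a=0.6$.

Finally, model M3 of Hernández et al. (2015) has $r(y)(t)=y(2t^3+5t^4)$ and eigenvalues $j^{-1.1}$ on the trigonometric system. It is described there as satisfying their Cameron–Martin assumption. However, the polynomial is not periodic, and integration by parts gives
$$\langle r(y),\sqrt2\sin(2\pi j\,\cdot)\rangle=-\frac{7\sqrt2\,y}{2\pi j}+O(j^{-3}).$$
The model is therefore singular, and it satisfies (A4) with $\nu=1/11$.

## 5. Conclusion

In the singular case, a concentration can be recovered from a spectrum at a polynomial rate, with finite-sample confidence bounds, although both the response and the noise covariance are unknown. Three exponents govern the rate: the smoothness of the response, the decay of the noise, and the degree of singularity.

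We have not determined the exact logarithmic factors. We have also not settled the range $2\beta<\alpha<2\beta(1+d)$ when the first term of (3.1) is not maximal. There, the proofs place the exponent between $2\beta a/(2\beta+\alpha)$ and $\min(\rho,2\beta\nu)$. The constants in the procedure are conservative, and its numerical behavior has not been studied.

## 6. Appendix

Write $\sigma^2(u)=\langle u,\Gamma u\rangle$. The positive constants $c$ and $C$ may change from line to line. Two published results are used repeatedly.

**Lemma 1.** *[Davidson and Szarek (2001)] Let $G$ be an $m\times q$ standard Gaussian matrix with $q\le m$. With probability at least $1-2e^{-t}$, all its singular values are within $\sqrt q+\sqrt{2t}$ of $\sqrt m$.*

**Lemma 2.** *[Koltchinskii and Lounici (2017)] Let $\xi_1,\dots,\xi_m$ be i.i.d. $\mathcal N(0,\Sigma)$ in a Hilbert space, with $\|\Sigma\|\le1$. For $t\ge1$ and $v=(\mathrm{tr}\,\Sigma+t)/m$, with probability at least $1-e^{-t}$,*
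$$\Big\|m^{-1}\sum_l\xi_l\otimes\xi_l-\Sigma\Big\|\le C\max(\sqrt v,v).$$

In the setting of Lemma 2, Gaussian concentration also gives $\|\xi_1\|\le\sqrt{\mathrm{tr}\,\Sigma}+\sqrt{2t}$ with probability at least $1-e^{-t}$. In particular, if $e\sim\mathcal N(0,\Gamma)$ is independent of a subspace $V$ of dimension at most $q$, then with that probability,

$$|\langle u,e\rangle|\le(\sqrt q+\sqrt{2t})\,\sigma(u)\quad\text{for all }u\in V. \tag{6.1}$$

### Proof of Theorem 1

We condition on the design. Constants in this proof depend only on $k$. By (A1), the Taylor polynomial of $r$ at $y'$, of degree $\lceil\beta\rceil-1\le k$, has error at most $L|y-y'|^\beta$ at $y$.

**Lemma 3.** *We have $W\le C$. Moreover, there are at most $(k+1)m^2$ variables $\zeta\sim\mathcal N(0,\Gamma)$, depending only on the errors of group 2, with the following property. For all $y,y_0$ and $h\in[1/m,1]$, there are intervals $J,J'$ such that*
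$$\hat r_J(y_0)-\hat r_{J'}(y)=r(y_0)-r(y)+\Delta_b+\Delta_e .$$
*Here $\|\Delta_b\|\le CLh^\beta\omega$, and $\Delta_e$ is a linear combination of the $\zeta$ whose coefficients have absolute sum at most $C\omega/\sqrt{mh}$.*

*Proof.* An interval $J$ has $M=(k+2)m|J|$ points of a given group. Taking every $(m|J|)$-th point splits them into sets of $k+2$ points with gaps at least $|J|/\{2(k+2)\}$. Apply Lagrange interpolation on each set and average. For every polynomial $P$ of degree at most $k$, this gives
$$\sup_J|P|^2+|J|^2\sup_J|P'|^2\le CM^{-1}\sum_iP(y_i)^2 .$$
The orthonormal polynomials $P_0,\dots,P_k$ of this empirical measure thus satisfy $|P_j|\le C$ and $|P_j'|\le C/|J|$ on $J$.

The least squares weights are $M^{-1}\sum_jP_j(y)P_j(y_i)$, so $W\le C$. The noise in $\hat r_J(y)$ is $M^{-1/2}\sum_jP_j(y)\zeta_{J,j}$, where
$$\zeta_{J,j}=M^{-1/2}\sum_iP_j(y_i)e_i\sim\mathcal N(0,\Gamma).$$

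If $|y-y_0|>h$, take $J\ni y_0$ and $J'\ni y$ with lengths in $[h,3h]$. The fits reproduce Taylor polynomials, so both claims hold, with $\omega=1$.

Otherwise, take $J=J'$ containing both points, with length in $[h,3h]$. Then $|P_j(y_0)-P_j(y)|\le C\omega$, which gives the claim for $\Delta_e$. Subtracting the Taylor polynomial at $y_0$ gives
$$\|\Delta_b\|\le CLh^\beta\omega+L|y-y_0|^\beta\le CLh^\beta\omega.\qquad\square$$

*Coverage.* If $z>\sqrt m/2$, then i) is trivial, and (2.2) cannot hold for large $K$ because $z^2\le C\ell$. So assume $z\le\sqrt m/2$.

Let $b=Lm^{-\beta}$. The centered pseudo-residuals are i.i.d. $\mathcal N(0,\Gamma)$, and their means have norm at most $\sqrt{k+2}\,b$. If $\hat\sigma_0$ denotes $\hat\sigma$ computed from the centered variables, then
$$|\hat\sigma(u)-\hat\sigma_0(u)|\le\sqrt{k+2}\,b\|u\|.$$

The set $\mathcal U$ is independent of group 3 and of $e_0$. Apply (6.1) and Lemma 1 on each of its subspaces, with $t=\log\{6(k+5)m^6/\eta\}$. Outside an event of probability at most $3m^5(k+5)me^{-t}=\eta/2$,
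$$|\langle u,e_i\rangle|\le z\sigma(u),\qquad \sigma(u)/2\le\hat\sigma_0(u)\le3\sigma(u)/2$$
for all $u\in\mathcal U$, for $i=0$ and for all $i$ in group 3. Hence, for all $y$ and $u\in\mathcal U$, writing $\Delta=r(y_0)-r(y)$,

$$|\langle u,x_0-\tilde r(y)\rangle-\langle u,\Delta\rangle|\le Wz\sigma(u)+Wb\|u\|\le2Wz\hat\sigma(u)+\tau\|u\|.$$

Taking $y=y_0$ gives $T(\hat y)\le T(y_0)\le\tau$, which proves i). The same inequality shows that every $y\in\hat C$ satisfies

$$\langle u,\Delta\rangle\le4Wz\hat\sigma(u)+2\tau\|u\|\le C\sqrt\ell\,\|\Gamma_\lambda^{1/2}u\|\qquad(u\in\mathcal U,\ \lambda\ge b^2). \tag{6.2}$$

*Exclusion.* Let $V_l$ be spanned by $r(y_0)$ and the coefficients of the Taylor polynomial of $r$ at the left endpoint of cell $l$. Its dimension is at most $k+2$. We claim that for large $K$, outside a further event of probability $\eta/2$, the following hold for all $\lambda\in\Lambda$ satisfying (2.2), all $\zeta$ in Lemma 3, and all $w\in\bigcup_lV_l$:

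$$c\Gamma_\lambda\preceq\hat\Gamma_\lambda\preceq C\Gamma_\lambda,\qquad \|\zeta\|_\lambda\le\sqrt{N(\lambda)}+C\sqrt\ell,\qquad |\langle\zeta,\hat\Gamma_\lambda^{-1}w\rangle|\le C\sqrt\ell\,\|w\|_\lambda. \tag{6.3}$$

For the first assertion, apply Lemma 2 to the centered variables $\Gamma_\lambda^{-1/2}Z_l^1$, whose covariance has trace $N(\lambda)$. By (2.2), the deviation is at most $1/2$. Restoring the means changes the square root of the empirical quadratic form by at most $\sqrt{(k+2)\lambda}\,\|u\|$, which affects only the constants. The first assertion implies

$$\langle x,\hat\Gamma_\lambda^{-1}x\rangle\ge c\|x\|_\lambda^2,\qquad \|\Gamma_\lambda^{1/2}\hat\Gamma_\lambda^{-1}x\|\le C\|x\|_\lambda. \tag{6.4}$$

The second assertion is Gaussian concentration. The third follows from (6.1), conditionally on group 1, and (6.4). There are at most $Cm^4$ events involved, so $t=C\ell$ suffices for the union bound.

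Now suppose that $y$ satisfies (2.2) and (2.3). Write $D=\|\Delta\|_\lambda^2$, and use Lemma 3 to choose
$$u=\hat\Gamma_\lambda^{-1}(\Delta+\Delta_b+\Delta_e)\in\mathcal U.$$
Since $\omega/\sqrt{mh}\le1$, (2.3) and (6.3) give
$$\ell\le D/K,\qquad \|\Delta_b\|_\lambda^2\le CD/K,\qquad \sqrt\ell\,\|\Delta_e\|_\lambda\le CD/K .$$
If $y$ is in cell $l$, then $\Delta=w+w'$ with $w\in V_l$ and $\|w'\|_\lambda\le b/\sqrt\lambda\le1$. Therefore
$$|\langle\Delta_e,\hat\Gamma_\lambda^{-1}\Delta\rangle|\le C\sqrt\ell(\sqrt D+1)+C\|\Delta_e\|_\lambda\le CD/\sqrt K .$$
Together with (6.4), these bounds yield
$$\langle u,\Delta\rangle\ge cD-CD/\sqrt K,\qquad \sqrt\ell\,\|\Gamma_\lambda^{1/2}u\|\le CD/\sqrt K .$$
For large $K$ this is incompatible with (6.2). Hence $y\notin\hat C$. $\square$

### Proof of Theorem 2

Under (A2), Chernoff's inequality and a union bound give

$$\Pr(m\ge cn/\log n)\ge1-n^{-2k-2} \tag{6.5}$$

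for small $c$ and large $n$. On this event, $\ell\le C\log m$.

*Part i).* Take $h=m^{-1/2}$ and $\lambda\in\Lambda$ with $\lambda\asymp m^{-1/4}$. Since $N(\lambda)\le\mathrm{tr}(\Gamma)/\lambda$, condition (2.2) holds for large $n$, and the last two terms in (2.3) tend to zero. By (2.4), condition (2.3) eventually holds whenever $|y-y_0|\ge\epsilon$. Theorem 1 now gives uniform consistency. The Bayes risk $E\{\mathrm{Var}(Y|X)\}$ is at most the risk of $\hat y$ for every $n$, so it is zero.

*Part ii).* Let $\alpha=2\lceil\beta\rceil+1$. Take an orthonormal basis $(\varphi_j,\psi_j)_{j\ge1}$, give both $\varphi_j$ and $\psi_j$ the eigenvalue $j^{-\alpha}$, and set
$$r(y)=\sum_{j\ge1}(2j^{\alpha+1})^{-1/2}\{\cos(jy)\varphi_j+\sin(jy)\psi_j\}.$$
The first $\lceil\beta\rceil$ derivatives of $r$ are bounded. Summation by parts gives, uniformly for $|y-y'|\ge\epsilon$,
$$D_\lambda(y,y')=\sum_j\frac{1-\cos j(y-y')}{j(1+\lambda j^\alpha)}=\frac1\alpha\log\frac1\lambda+O(1).$$

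For an interval $J$, let $M_p$ be the likelihood ratio of the first $p$ pairs of coordinates of $X$, given $Y\in J$, with respect to $\mathcal N(0,\Gamma)$. Under the latter law, $(M_p)$ is a martingale and
$$EM_p^2=\frac1{|J|^2}\iint_{J^2}\exp\Big\{\sum_{j\le p}\frac{\cos j(y-y')}{2j}\Big\}dy\,dy'\le\frac C{|J|^2}\iint_{J^2}|y-y'|^{-1/2}dy\,dy' .$$
The inequality follows by bounding the cosines by one for $j\le1/|y-y'|$ and summing the remaining terms by parts. Thus $M_p$ converges in $L_2$ and almost surely, and its limit is the density of $X$ given $Y\in J$.

Any fixed number of coordinates contributes a likelihood factor that is bounded above and below in $y$. Positivity of the limit is therefore a tail event. It has positive probability, and hence probability one. The laws of $X$ given $Y\le1/2$ and given $Y>1/2$ are thus equivalent, so the model is not perfect. $\square$

### Proof of Proposition 1

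The same quantity governs the upper and lower bounds. For $p\ge1$ and $0<\delta\le1$, put
$$s_p=p^{-(\alpha-a)/2},\qquad h_p=\max\{(s_p\delta)^{1/\beta},s_p^{1/(\beta-1)}\},\qquad \omega_p=\min(1,\delta/h_p),$$

$$S_n(p,\delta)=\min\big\{p^a\delta^2,\ np^{2a-1}\delta^4h_p/\omega_p^2\big\}. \tag{6.6}$$

Separating the cases $\delta\ge s_p^{1/(\beta-1)}$ and $\delta<s_p^{1/(\beta-1)}$ gives

$$h_p^\beta\omega_p=s_p\delta,\qquad \delta^4h_p/\omega_p^2=\max\big\{s_p^{1/\beta}\delta^{4+1/\beta},\ s_p^{3/(\beta-1)}\delta^2\big\}. \tag{6.7}$$

In particular, $S_n(p,\delta)/\delta^2$ is nondecreasing in $\delta$. Substituting powers of $n$ shows that, for $0\le x\le1$ and $t\ge0$, we have $S_n(n^x,n^{-t/2})\ge1$ exactly when $t\le g(x)$, where

$$g(x)=\max\left\{ax-\frac{\{(2\beta+\alpha)x-2\beta\}_+}{4\beta+1},\quad ax-\{(1+d)x-1\}_+\right\}.$$

Each of these two piecewise linear functions is maximal at its breakpoint or at $x=1$. The four resulting values are those in (3.1). Consequently,

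$$\max_{[0,1]}g=\rho,\qquad \max_{1\le p\le n}S_n(p,n^{-\rho/2})=1. \tag{6.8}$$

Work on the event in (6.5), and assume (A3). Fix $0<x\le\min(1,2\beta/\alpha)$ with $g(x)>0$, and let $p=m^x$. We show that Theorem 1 excludes every $y$ with

$$\delta:=|y-y_0|\ge C_2\sqrt\ell\,m^{-g(x)/2}, \tag{6.9}$$

where $C_2$ is a large constant. For such $y$ we have $S_m(p,\delta)\ge C_2^2\ell$.

Choose $\lambda\in\Lambda$ between $C_1p^{-\alpha}$ and $2C_1p^{-\alpha}$. Assumption (A3) gives $N(\lambda)\le C\lambda^{-1/\alpha}$. For large $C_1$, therefore, $N(\lambda)\le p/(2K)$ and (2.2) holds. By (A4), $D:=D_\lambda(y,y_0)\ge c_1p^a\delta^2$.

Take $h=c_0h_p$ with $c_0\le1$, so that $\omega\le\omega_p/c_0$. By (6.6) and (6.7),
$$\frac{L^2h^{2\beta}\omega^2}\lambda\le L^2c_0^{2\beta-2}p^a\delta^2,\qquad \ell\le\frac{p^a\delta^2}{C_2^2},\qquad \frac{\omega^2\ell N(\lambda)}{mh}\le\frac{(p^a\delta^2)^2}{c_0^3C_2^2}.$$
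Choosing first $c_0$ small and then $C_2$ large gives (2.3). Also $h\le1$, and
$$h_p^\beta\ge s_p\delta=p^{-\alpha/2}(p^a\delta^2)^{1/2}\ge C_2m^{-\beta},$$
so $h\ge1/m$ for large $C_2$. This proves the exclusion of the points (6.9).

In Case I, a maximizer of $g$ lies in the allowed range of $x$. In Case II under (A3), take $x=2\beta/\alpha$. Then $(1+d)x\le1$, so $g(x)=2\beta\nu$.

Under (A3′), take $h=1/m$ and $\lambda\in\Lambda$ between $L^2m^{-2\beta}$ and twice that value. Then $N(\lambda)\le C\ell$, (2.2) holds, and the right side of (2.3) is at most $C\ell$. By (A4), every $y$ with $(y-y_0)^2\ge C\ell m^{-2\beta\nu}$ is excluded.

In all cases $\mathrm{diam}(\hat C)^2\le C\ell m^{-\rho^*}$, and (6.5) completes the proof. $\square$

### Proof of Proposition 2

Take $Y$ uniform and identify $\mathcal X$ with $\ell_2$. Given a prior on $(r,\Gamma)$, let $Q_y$ be the joint law of the training sample and $x_0$ when $y_0=y$, averaged over the prior. Two lemmas are needed.

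**Lemma 4.** *Suppose that the prior probability of $\mathcal F$ tends to one. Suppose also that $\|Q_y-Q_{y+\delta}\|_{TV}\to0$ uniformly over $y$ in a subset of $[0,1-\delta]$ of measure at least $1/2$. Then, for large $n$, every estimator satisfies $\Pr(|\tilde y-y_0|\ge\delta/2)\ge1/5$ under some model in $\mathcal F$.*

*Proof.* On the given subset,
$$Q_y(|\tilde y-y|\ge\delta/2)+Q_{y+\delta}(|\tilde y-y-\delta|\ge\delta/2)\ge1-o(1).$$
Integrating shows that the averaged error probability is at least $1/4-o(1)$. Models outside $\mathcal F$ contribute $o(1)$. $\square$

The second lemma provides a random curve that separates all points, but whose local directions are hard to learn. Let $\phi_0(t)=\exp\{-1/(4-t^2)\}$ on $(-2,2)$, and zero elsewhere. Put
$$\Phi(t)=\frac{(\phi_0(t-i))_{i\in\mathbb Z}}{\{\sum_i\phi_0(t-i)^2\}^{1/2}}\in\ell_2(\mathbb Z).$$
This is a smooth curve of unit vectors. It and its derivatives have at most four nonzero coordinates at each point.

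Because $(\log\phi_0)''<0$, the ratio of two adjacent positive coordinates has a nonvanishing derivative. Hence $\Phi$ is injective and $\Phi'\ne0$. Compactness, invariance under integer shifts, and orthogonality when $|t-t'|\ge4$ give

$$c\min(1,|t-t'|)\le\|\Phi(t)-\Phi(t')\|\le C\min(1,|t-t'|). \tag{6.10}$$

For $0<\epsilon\le1/10$, let $\chi_\epsilon$ be the staircase that equals $j$ on $[j,j+1-\epsilon]$ and rises to $j+1$ by a rescaled copy of a fixed smooth step. For $0<h\le A$ and independent $g_i\sim\mathcal N(0,I_p)$, define

$$F(y)=A\Big(\chi_\epsilon(y/A),\ p^{-1/2}\sum_i\Phi_i(y/h)g_i\Big)\in\mathbb R^{p+1},\qquad y\in[0,1]. \tag{6.11}$$

**Lemma 5.** *With probability at least $1-C(1+1/h)^2e^{-cp}$,*
$$\|F(y)-F(y')\|\ge c|y-y'|\ \text{ for all }y,y',\qquad [F]_\beta\le CA(\epsilon h)^{-\beta}.$$
*Moreover, the first coordinates of $F(y)$ and $F(y+\delta)$ agree for all $y\in[0,1-\delta]$ outside a deterministic set of measure at most $2\epsilon+2\delta/A$.*

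*Proof.* By Bernstein's inequality, with the stated probability, all relevant products $\langle g_i,g_j\rangle/p$ are within $1/16$ of $1_{\{i=j\}}$. The map $v\mapsto p^{-1/2}\sum_iv_ig_i$ then preserves squared norms up to factors $1/2$ and $3/2$ on vectors with at most eight nonzero coordinates. This and $[\chi_\epsilon]_\beta\le C\epsilon^{-\beta}$ give the smoothness bound.

For $|y-y'|\le4A$, separation follows from (6.10) and $h\le A$. For larger distances, it follows from $|\chi_\epsilon(t)-t|\le1$.

Finally, at most $2/A$ rises of the staircase meet $[0,1]$. Each affects a set of $y$ of measure at most $\epsilon A+\delta$. $\square$

*The exponent $\rho$: construction.* Set
$$B=(\log n)^{(2\beta+2)/(\beta-1)},\qquad \delta=B^{-3}n^{-\rho/2}.$$
Note that $B\ge\log^2n$. Let $\bar p$ be the smallest power of two that is at least $16(n+1)$. By (6.8), the monotonicity of $S_n(p,\delta)/\delta^2$, and $\bar p\le Cn$,

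$$S_n(p,\delta)\le CB^{-6},\qquad p=1,2,4,\dots,\bar p. \tag{6.12}$$

For each such $p$, the observation has a *signal block*
$$X^{(p)}=s_pF_p(y)+p^{-\alpha/2}\varepsilon_p\in\mathbb R^{p+1}.$$
If the first term attains the minimum in (6.6), call the block *straight* and put $F_p(y)=(y,0,\dots,0)$. Otherwise call it *folded*, and let $F_p$ be an independent curve (6.11) with
$$A=B\delta/\omega_p=B\max(\delta,h_p),\qquad h=Bh_p,\qquad \epsilon=\log^{-2}n.$$
By (6.7), a folded block has $p>n^{1/(1+d)}$. Since $1/h_p$ is bounded by a power of $n$, the conclusions of Lemma 5 hold for all folded blocks with probability tending to one.

For $p<\bar p$, the $\varepsilon_p$ are independent standard Gaussian vectors. The noise in the last block is built so that it could be removed if $\Gamma$ were known. For $l\ge0$, put $q_l=2^l\bar p$ and add a *reference block*
$$U^{(l)}=q_l^{-\alpha/2}\xi_l,\qquad \xi_l\sim\mathcal N(0,I_{q_l}),$$
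which carries no signal. The $\xi_l$ are independent of each other and of the preceding variables. Set
$$\varepsilon_{\bar p}=\sum_{l\ge0}2^{-la/2}q_l^{-1/2}H_l\xi_l ,$$
where the $H_l$ are independent $(\bar p+1)\times q_l$ standard Gaussian matrices.

The curves $F_p$ and the matrices $H_l$ are drawn once and constitute the prior. The noise variables are drawn afresh for each observation. By Lemma 1, with probability tending to one, $\|H_l\|\le4\sqrt{q_l}$ for all $l$.

*Membership in $\mathcal F$.* Work on the events just described. Straight blocks have zero Hölder seminorm. By Lemma 5 and (6.7), a folded block satisfies
$$[s_pF_p]_\beta\le CB^{1-\beta}\log^{2\beta}n=C\log^{-2}n.$$
There are $O(\log n)$ signal blocks, so (A1) holds.

The covariance of $\varepsilon_{\bar p}$ is at most $CI$. Splitting the noise into its signal and reference blocks, we see that $\Gamma$ is at most $C$ times a diagonal operator with eigenvalues $q^{-\alpha}$ of multiplicity at most $2q+1$, for $q=1,2,4,\dots$. This gives (A3).

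For (A4), use
$$\|\Delta\|_\lambda^2=\sup_{u\ne0}\frac{\langle u,\Delta\rangle^2}{\sigma^2(u)+\lambda\|u\|^2},\qquad \Delta=r(y)-r(y').$$
Let $q$ be the power of two with $(2q)^{-\alpha}<\lambda\le q^{-\alpha}$. If $q\le\bar p$, take $u$ in block $q$, parallel to $F_q(y)-F_q(y')$. This gives $D_\lambda(y,y')\ge cq^a(y-y')^2$.

If $q=2^j\bar p$ with $j\ge1$, let $w$ be the unit vector along $F_{\bar p}(y)-F_{\bar p}(y')$, and define $u$ by
$$\langle u,X\rangle=\bar p^{\,\alpha/2}\langle w,X^{(\bar p)}\rangle-\sum_{l<j}2^{-la/2}q_l^{(\alpha-1)/2}\langle H_l^{\top}w,U^{(l)}\rangle .$$
The first $j$ terms of the noise cancel. Since $0<a<\alpha$,
$$\langle u,\Delta\rangle^2\ge c\bar p^{\,a}(y-y')^2,\qquad \sigma^2(u)\le C2^{-ja},\qquad \lambda\|u\|^2\le C\lambda\bar p^{\,\alpha}2^{j(\alpha-a)}\le C2^{-ja}.$$
Again $D_\lambda(y,y')\ge cq^a(y-y')^2$. As $q^a\asymp\lambda^{-\nu}$, (A4) holds for large $L$.

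*Total variation.* We now average over the unrestricted prior. By Lemma 5, outside a set of $y$ of measure $O\{(\log^{-2}n+B^{-1})\log n\}=o(1)$, every staircase has the same value at $y$ and at $y+\delta$. Fix such a $y$.

Condition on the design and on the reference blocks of all $n+1$ observations. The law of these variables does not depend on $y_0$. Given them, the signal coordinates are independent, and each is a Gaussian vector indexed by $i=0,\dots,n$.

Multiply block $p$ by $p^{\alpha/2}$. Each of its coordinates has noise covariance $\Xi_p=I_{n+1}$ if $p<\bar p$. In the last block, averaging over the $H_l$ gives
$$\Xi_{\bar p}=\sum_{l\ge0}2^{-la}q_l^{-1}\big(\langle\xi_{l,i},\xi_{l,i'}\rangle\big)_{i,i'} .$$
By Lemma 1 applied to the term $l=0$, we have $\Xi_{\bar p}\succeq I/4$ with probability tending to one. (The same property of Gram matrices underlies Bartlett et al. (2020).) On this event we bound the conditional Kullback–Leibler divergence between $y_0=y$ and $y_0=y+\delta$.

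A straight block contributes at most $Cp^a\delta^2=CS_n(p,\delta)$.

In a folded block, the staircase contributes nothing. Each of the other $p$ coordinates is centered, with covariance
$$\Xi_p+p^{a-1}A^2\big(\langle\Phi(y_i/h),\Phi(y_{i'}/h)\rangle\big)_{i,i'} .$$
Because $\|\Phi\|=1$, changing $y_0$ affects only the off-diagonal entries in row and column 0.

For $\Sigma_1,\Sigma_2\succeq I/4$, the sum of the two divergences between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$ is
$$\tfrac12\mathrm{tr}\{\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\}\le8\|\Sigma_1-\Sigma_2\|_F^2 .$$
The folded block therefore contributes at most
$$Cp^{2a-1}A^4\sum_{i=1}^n\big\langle\Phi(y/h)-\Phi((y+\delta)/h),\ \Phi(y_i/h)\big\rangle^2 .$$
By (6.10), each summand is at most $C\omega_p^2$. It vanishes unless $y_i$ is within $4h$ of $y$ or $y+\delta$. The expected contribution is thus at most
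$$Cnp^{2a-1}A^4h\,\omega_p^2=CB^5S_n(p,\delta).$$

By (6.12), the expected sum over all blocks is at most $CB^{-1}\log n\to0$. Pinsker's and Jensen's inequalities give $\|Q_y-Q_{y+\delta}\|_{TV}\to0$, uniformly in the chosen $y$. Lemma 4 proves the bound with exponent $\rho$.

If all blocks are taken straight and $\delta=n^{-a/2}/\log n$, the same proof gives the exponent $a$ for linear $r$.

*The exponent $2\beta\nu$.* Choose an integer $j_0$ with $2^{j_0}\asymp n^{2\beta}$. Let the first coordinates of $X$ be
$$2^{-j/2}(2^{j\nu/2}y+\varepsilon_j),\qquad j=0,\dots,j_0,$$
with independent standard normal $\varepsilon_j$. Add one noise-free block $sF(y)$, where $s=n^{-\beta(1-\nu)}$. For large $L$, both (A3) and (A3′) hold.

The first coordinates give (A4) for $\lambda\ge2^{-j_0}$. If $\|F(y)-F(y')\|\ge c|y-y'|$, the last block gives (A4) for smaller $\lambda$, because then $s^2/\lambda\ge c\lambda^{-\nu}$. Put
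$$h=\frac1{n\log n},\qquad A=\frac{n^{-\beta\nu}}{(\log n)^{\beta+1}},\qquad \delta=\frac A{\log n},$$
so that $sAh^{-\beta}=1/\log n$. The choice of $F$ depends on $\beta\nu$.

- If $\beta\nu<1$, then $h\le A$ for large $n$. Take $F$ from (6.11) with $p=n$ and $\epsilon=1/10$. Lemma 5 gives separation and (A1) with probability tending to one. Its staircase agrees at $y$ and $y+\delta$ on a set of measure at least $1/2$.
- If $\beta\nu\ge1$, take $F(y)=y+A\sum_i\Phi_i(y/h)g_i$, with independent scalar standard normal $g_i$. With probability tending to one, all relevant $|g_i|$ are at most $\log n$. Then $|F'-1|\le C(\log n)^{1-\beta}\to0$ and $[sF]_\beta\le C$. Separation and (A1) follow.

With probability at least $1-16nh\to1$, no design point is within $4h$ of $y$ or $y+\delta$. Given such a design, after averaging over the prior, the last block of $x_0$ is independent of all the other data. In the first case, its law is the same at $y$ and $y+\delta$ on the set just described. In the second case, the divergence between its two laws is $\delta^2/(2A^2)\to0$.

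The noisy coordinates contribute a divergence of at most $Cn^{2\beta\nu}\delta^2\to0$. Lemma 4 completes the proof. $\square$
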